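# ReLU Policies: Adjustable Robust Covering over Norm Balls with the Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine policies achieve the best possible approximation ratio for two-stage robust covering under a budget of uncertainty, but they lose a polynomial factor under a Euclidean ball. For the ball, the best known guarantee of any tractable policy is $O(m^{1/4})$, where $m$ is the number of uncertain demands. We determine the approximability of this problem up to a constant factor. Our starting point is the bound behind the neural network verifier SDP-CROWN, which controls a ReLU layer over a ball with a single multiplier. We use a ReLU layer as the policy and minimize this bound over its biases. With $n$ recourse variables, one second-order cone program then gives an $O(\sqrt{\log n})$-approximation, for any number of stages. For an $\ell_p$ ball the ratio is $O((\log n)^{1/p})$. We prove that a ratio of smaller order is NP-hard to achieve for every fixed rational $p>1$, already with two stages. The method also gives the ratio $O(\log n/\log\log n)$ for down-closed correlated ellipsoids and for multi-stage budgets.

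## 1 Introduction

| Uncertainty set | Best previous ratio | This paper |
|---|---|---|
| $\ell_2$ ball, two or more stages | $O(m^{1/4})$ | $\Theta(\sqrt{\log n})$ |
| $\ell_p$ ball, two or more stages | $O(m^{(p-1)/p^2})$ | $\Theta((\log n)^{1/p})$ |
| Down-closed ellipsoid, two or more stages | $O(\sqrt m)$, or $O(m^{1/3})$ if permutation invariant | $O(\log n/\log\log n)$ |
| Budget $\Gamma$, more than two stages | $O(\min\{\Gamma,m/\Gamma\})$ | $O(\log n/\log\log n)$ |

**Table 1. Approximation ratios for robust covering with $m$ demands and $n$ recourse variables.** The symbol $\Theta$ marks a matching NP-hardness result. The previous ratios are from Ben-Tal et al. (2020) and Thomä et al. (2024). They also allow negative recourse coefficients, which ours do not.

In adjustable robust covering, a planner buys some resources in advance and buys more as demands are revealed, so as to minimize the worst-case cost. The model includes fractional set cover and capacity planning under uncertain demand. Optimal policies are intractable, and the usual remedy is to make the later purchases affine in the demand (Ben-Tal et al., 2004). For two stages and a budget of uncertainty, this remedy is fully understood. Affine policies lose a factor $O(\log n/\log\log n)$ (El Housni & Goyal, 2021), which matches the hardness bound of Feige et al. (2007).

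No such result has been available for the Euclidean ball, the other standard uncertainty set. There, affine policies can lose a factor $\Omega(m^{1/4})$ even on 0–1 covering matrices (Thomä et al., 2024).

Piecewise affine policies were designed for this case (Ben-Tal et al., 2020), but their guarantee is also of order $m^{1/4}$. This leaves two questions. What is the best polynomial-time ratio under a ball? And can a logarithmic ratio be achieved with more than two stages? Thomä et al. (2024) raise the general question of which two-stage bounds extend to many stages. All the bounds that they extend are polynomial in $m$ in the worst case.

We answer both questions with an idea from neural network verification. Chiu et al. (2025) bound a ReLU layer over an $\ell_2$ ball by pricing the ball with one multiplier, after which each neuron is handled in closed form. In verification the center of the ball is given. We observe that, for nonnegative output weights, their upper bound is jointly convex in the center and the multiplier. Moving the center is the same as moving the biases of the layer. A convex program can therefore choose the breakpoints of a piecewise affine policy.

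We prove that the resulting policy is within $O((\log n)^{1/p})$ of the best adjustable policy (Theorem 4.1). We also prove that no polynomial-time algorithm improves this by more than a constant factor unless P = NP (Theorem 5.2).

### 1.1 Related work

Bertsimas & Goyal (2012) and Bertsimas & Bidkhori (2015) gave polynomial bounds for affine policies. Policies that are piecewise affine in each coordinate appear in Chen & Zhang (2009) and Georghiou et al. (2015). The policies closest to ours are those of Ben-Tal et al. (2020) and Thomä et al. (2024), which cover a threshold in advance and cover the excess when it appears. Gupta et al. (2014) use a similar rule for discrete problems. The form of our policy is thus known. What is new is the choice of thresholds and its guarantee.

The closest analyses are those of El Housni & Goyal (2021) and El Housni et al. (2024), for two stages and polyhedral sets. We borrow two of their ideas: pricing each demand at its cheapest resource, and randomly rounding a dual solution into a scenario. In two stages, one could also obtain a polylogarithmic ratio for balls by cutting the demand into $O(\log m)$ dyadic levels and treating each level as a budget. We have not seen this stated, and that route does not go below $\log n/\log\log n$. Our deletion of overloaded rows is the alteration method, as used by Bansal et al. (2012).

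Our hardness proof follows the outline of the set cover reductions of Feige (1998) and Moshkovitz (2015). It replaces their partition systems by a gadget suited to the $\ell_q$ norm.

### 1.2 Notations

We write $[m]=\{1,\dots,m\}$. The vector $\mathbf 1$ is all ones, $e_i$ is a standard basis vector, and $\odot$ is the entrywise product. The map $\mathrm{ReLU}(t)=\max\{t,0\}$ acts entrywise. The exponent conjugate to $p$ is $q=p/(p-1)$. A set $\mathcal U\subseteq\mathbb R^m_+$ is *down-closed* if $0\le h'\le h\in\mathcal U$ implies $h'\in\mathcal U$.

## 2 Preliminaries

### 2.1 Problem description

The adjustable robust covering problem is

$$
\begin{aligned}
\mathrm{OPT}=\inf_{x\in\mathcal X,\ y(\cdot)}\quad & c^Tx+\sup_{h\in\mathcal U}d^Ty(h)\\
\text{s.t.}\quad & Ax+By(h)\ge \hat h+h,\quad y(h)\ge0\quad\text{for all }h\in\mathcal U .
\end{aligned}\tag{1}
$$

Here $B\in\mathbb R_+^{m\times n}$, $d>0$, the matrix $A$ is arbitrary, and $\mathcal X$ is a nonempty polyhedron on which $c^Tx\ge0$. We call the instance *scalable* if $\hat h\ge0$ and $\beta\mathcal X\subseteq\mathcal X$ for all $\beta\ge1$. This includes the usual setting, in which $\mathcal X$ is a cone and $\hat h=0$.

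The variable $y_j$ may depend only on the coordinates $h_i$ with $i$ in a given set $I_j\subseteq[m]$. The two-stage problem has $I_j=[m]$ for all $j$. Multi-stage problems have nested sets $I_j$, although our proofs do not need nesting.

Let $J_i=\{j: i\in I_j,\ B_{ij}>0\}$ be the set of resources that both observe and cover demand $i$. We assume $J_i\neq\emptyset$, which holds for instance if shortages can be paid for. With two stages this loses nothing, since a zero row of $B$ can be moved into $\mathcal X$ without affecting scalability. Define

$$
\Delta=\max_i|J_i|\le n,\qquad \kappa_i=\min_{j\in J_i}\frac{d_j}{B_{ij}},
$$

and let $j(i)$ attain the minimum.

Our main uncertainty sets are intersections of $L$ weighted norm balls with a box:

$$
\mathcal U=\Big\{h\in[0,1]^m:\ \sum_i r_{\ell i}h_i^{p_\ell}\le1\ \text{ for }\ell\in[L]\Big\},\qquad 0\le r_{\ell i}\le1,\quad p_\ell\ge p>1. \tag{2}
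$$

The bounds on $h_i$ and $r_{\ell i}$ are a normalization, obtained by rescaling the rows of (1). The $\ell_p$ ball is the case $L=1$, $r_{1i}=1$, $p_1=p$. Allowing negative deviations changes nothing, because a policy can be applied to $\mathrm{ReLU}(h)$.

For $a\in\mathbb R^m$, let $Q(a)$ be the infimum of $\sup_h d^Ty(h)$ over nonnegative policies that respect the sets $I_j$ and satisfy $a+By(h)\ge h$ on $\mathcal U$. Then $\mathrm{OPT}=\inf_{x\in\mathcal X}c^Tx+Q(Ax-\hat h)$.

### 2.2 The SDP-CROWN offset

Let $\kappa\ge0$ and $\theta\in\mathbb R^m$. Take Theorem 4.1 of Chiu et al. (2025) with output weights $-\kappa$, slope zero and center $-\theta$. After rescaling the multiplier, it states that for every $\lambda>0$,

$$
\kappa^T\mathrm{ReLU}(h-\theta)\le\lambda+\sum_i\mathrm{ReLU}\Big(\frac{\kappa_i^2}{4\lambda}-\kappa_i\theta_i\Big)\qquad\text{whenever }\|h\|_2\le1 .
$$

We need the same bound for the sets (2). For $\lambda\in\mathbb R^L_+$, define

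$$
\phi_i(\lambda)=\max_{0\le t\le1}\Big(\kappa_it-\sum_\ell\lambda_\ell r_{\ell i}t^{p_\ell}\Big),\qquad
H(\theta,\lambda)=\mathbf 1^T\lambda+\sum_i\mathrm{ReLU}\big(\phi_i(\lambda)-\kappa_i\theta_i\big).
$$

Then

$$
\kappa^T\mathrm{ReLU}(h-\theta)\le H(\theta,\lambda)\qquad\text{for all }h\in\mathcal U. \tag{3}
$$

To see this, note that $\kappa_i\mathrm{ReLU}(h_i-\theta_i)-\sum_\ell\lambda_\ell r_{\ell i}h_i^{p_\ell}$ is at most $0$ if $h_i\le\theta_i$, and at most $\phi_i(\lambda)-\kappa_i\theta_i$ otherwise. Summing over $i$ and using the constraints in (2) gives (3).

Each $\phi_i$ is a maximum of affine functions of $\lambda$. Hence $H$ is jointly convex in $(\theta,\lambda)$. It is also nonincreasing in $\theta$.

## 3 Looseness of existing policies for $\ell_2$-norm uncertainty

Two examples show where the factor $m^{1/4}$ comes from. Both have two stages, $A=0$, $c=0$, $\hat h=0$, $d=\mathbf 1$, the $\ell_2$ ball, and $m=s^2$.

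**Affine policies.** The following bound is of the same order as Proposition 6 of Thomä et al. (2024). Split the demands into $s$ groups of size $s$, and let resource $j$ cover each demand of group $j$ with coefficient one. The best response to $h$ pays the sum of the group maxima, so $\mathrm{OPT}=\sqrt s$.

Let $y(h)=y^0+Yh$ be feasible. If $\mathbf 1^Ty^0\ge s/4$, the policy pays at least $s/4$ at $h=0$. Otherwise at least $s/2$ groups have $y_j^0\le1/2$. For such a group, feasibility at $e_i$ forces $Y_{ji}\ge1/2$ for each of its demands $i$. Start from $\mathbf 1/s$ with group $j$ set to zero, where $y_j\ge0$, and then restore that group. This shows $y_j(\mathbf 1/s)\ge1/2$. The cost is again at least $s/4$, which is $m^{1/4}/4$ times the optimum.

**Thresholds fixed in advance.** Suppose a policy covers a level $\vartheta$ of every demand in advance and pays for each excess separately. Suppose also that $\vartheta$ depends only on $\mathcal U$.

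- If $\vartheta\ge m^{-1/4}/2$, take $B=I$. The policy pays at least $m^{3/4}/2$, while $\mathrm{OPT}=\sqrt m$.
- If $\vartheta<m^{-1/4}/2$, take $B$ to be a single column of ones. When $s$ demands equal $m^{-1/4}$, the policy pays at least $m^{1/4}/2$, while $\mathrm{OPT}=1$.

So the thresholds must depend on the instance, and (3) provides a way to choose them. In the first example, take $\theta=\mathbf 1/(2\sqrt s)$ and $\lambda=\sqrt s/2$. Covering $\theta$ costs $\sqrt s/2$, and $H(\theta,\lambda)=\sqrt s/2$. The total is exactly $\mathrm{OPT}$.

## 4 Proposed method

Given $x\in\mathcal X$ and $y^0\ge0$, define the *ReLU policy*

$$
y(h)=y^0+\sum_{i=1}^m\frac{\mathrm{ReLU}(h_i-\theta_i)}{B_{i,j(i)}}\,e_{j(i)},\qquad\theta=Ax+By^0-\hat h. \tag{4}
$$

This is a network with one hidden neuron per demand. We choose its parameters by the convex program

$$
\mathrm{VAL}=\inf_{x\in\mathcal X,\ y^0\ge0,\ \lambda\ge0}\ c^Tx+d^Ty^0+H(Ax+By^0-\hat h,\ \lambda). \tag{5}
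$$

**Theorem 4.1.** *Let $\mathcal U$ be as in (2), and let the sets $I_j$ be arbitrary. For every feasible point of (5), the policy (4) is feasible for (1), and its worst-case cost is at most the objective value of that point. If the instance is scalable, then*

$$
\mathrm{OPT}\le\mathrm{VAL}\le 8\,(3K)^{1/p}\cdot\mathrm{OPT},\qquad K=1+\ln\big(2(\Delta+L)\big).
$$

To use the theorem, one solves (5) once and then evaluates (4) as the demands arrive. The program minimizes an explicit convex function over a polyhedron, and it can be solved to any prescribed accuracy in polynomial time. For the Euclidean ball it is a second-order cone program, because

$$
\phi_i(\lambda)=\min_{\tau\ge0}\ \tau+\frac{(\kappa_i-\tau)^2}{4\lambda}.
$$

The ratio depends neither on $m$ nor on the number of stages. For a single ball it is a constant whenever each demand is covered by a bounded number of resources, as in vertex cover. Appendix A treats correlated ellipsoids and instances that are not scalable.

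### 4.1 Proof of Theorem 4.1

For $a\in\mathbb R^m$, let

$$
R(a)=\inf_{y^0\ge0,\ \lambda\ge0}\ d^Ty^0+H(a+By^0,\lambda).
$$

Then $\mathrm{VAL}=\inf_{x\in\mathcal X}c^Tx+R(Ax-\hat h)$, and $R$ is nonincreasing. Lagrangian duality, carried out in Appendix B, gives

$$
\begin{aligned}
R(a)=\max_{\omega,\,t\in[0,1]^m}\quad&\sum_i\kappa_i\omega_i(t_i-a_i)\\
\text{s.t.}\quad&B^T(\kappa\odot\omega)\le d,\qquad\sum_ir_{\ell i}\,\omega_it_i^{p_\ell}\le1\quad\text{for }\ell\in[L].
\end{aligned}\tag{6}
$$

One can read (6) as an adversary who raises demand $i$ to height $t_i$ with probability $\omega_i$, and who meets the constraints only on average. The next lemma turns such an adversary into a lower bound for every policy. It handles many stages through independence: a resource that does not observe a demand cannot be positively correlated with it.

**Lemma 4.2.** *Let $\mathcal U$ be down-closed and $M\ge1$. Let $\chi_1,\dots,\chi_m\in\{0,1\}$ be independent with means $\pi_i$. Let $\bar h,\bar w\in\mathbb R^m_+$ satisfy $B^T(\pi\odot\bar w)\le d$, and $\bar h_i\ge a_i$ whenever $\pi_i>0$. Call resource $j$ overloaded if*

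$$
\sum_{k\in I_j}B_{kj}\bar w_k\chi_k>Md_j .
$$

*Let $G_i$ be the event that $\chi\odot\bar h\in\mathcal U$ and no resource in $J_i$ is overloaded. If $\Pr(G_i\mid\chi_i=1)\ge1/2$ whenever $\pi_i>0$, then*

$$
Q(a)\ge\frac1{2(M+1)}\sum_i\pi_i\bar w_i(\bar h_i-a_i).
$$

*Proof.* Fix a policy that is feasible for $Q(a)$. Define the random vector $y=y(\chi\odot\bar h)$ if $\chi\odot\bar h\in\mathcal U$, and $y=0$ otherwise. Put $w_i=\bar w_i\chi_i1_{G_i}$. If $w_i>0$, feasibility gives $(By)_i\ge\bar h_i-a_i$. Therefore

$$
\mathbb E[w^TBy]\ge\frac12\sum_i\pi_i\bar w_i(\bar h_i-a_i). \tag{7}
$$

We now bound the left side from above, one resource $j$ at a time.

The observed demands always satisfy $\sum_{i\in I_j}B_{ij}w_i\le Md_j$. This is clear if $j$ is not overloaded. If it is overloaded, every $i\in I_j$ with $B_{ij}>0$ has $j\in J_i$, and so $w_i=0$.

Next let $i\notin I_j$, and fix all $\chi_k$ with $k\ne i$. If the scenario with $\chi_i=1$ lies in $\mathcal U$, then so does the scenario with $\chi_i=0$, and $y_j$ takes the same value on both. Otherwise $y_j=0$ when $\chi_i=1$. In either case $y_j$ is nonincreasing in $\chi_i$. Hence

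$$
\mathbb E[w_iy_j]\le\bar w_i\,\mathbb E[\chi_iy_j]\le\pi_i\bar w_i\,\mathbb E[y_j].
$$

Since $B^T(\pi\odot\bar w)\le d$, the unobserved demands contribute at most $d_j\mathbb E[y_j]$.

Summing over $j$ gives $\mathbb E[w^TBy]\le(M+1)\mathbb E[d^Ty]\le(M+1)\sup_hd^Ty(h)$. Together with (7), this proves the lemma. ∎

To apply the lemma, we sample each demand up to $K$ times more often than (6) prescribes, so that all the relevant sums concentrate. To stay in the ball, the heights need only shrink by a factor of order $K^{1/p}$. This is the source of the exponent $1/p$.

*Proof of Theorem 4.1.* The policy (4) is nonnegative, and it respects the information sets because $i\in I_{j(i)}$. Since $B\ge0$,

$$
Ax+By(h)-\hat h\ge\theta+\mathrm{ReLU}(h-\theta)\ge h .
$$

Its cost is $c^Tx+d^Ty^0+\kappa^T\mathrm{ReLU}(h-\theta)$. So (3) proves the first claim and the inequality $\mathrm{OPT}\le\mathrm{VAL}$.

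Set $\beta=(3K)^{1/p}$. We show that

$$
R(\beta a)\le8\beta\,Q(a)\qquad\text{for all }a\in\mathbb R^m. \tag{8}
$$

Let $(\omega,t)$ be optimal in (6) at the point $\beta a$. We may assume that $\omega_i=0$ unless $t_i>\beta a_i$. Define

$$
\pi_i=\min\{1,K\omega_i\},\qquad s_i=\max\{\omega_i,1/K\},\qquad\bar w_i=\kappa_is_i,\qquad\bar h_i=t_i(s_i/3)^{1/p}.
$$

Then $\pi_is_i=\omega_i$, so $B^T(\pi\odot\bar w)\le d$. Also $t_i/\beta\le\bar h_i\le1$, so $\bar h_i\ge a_i$ whenever $\pi_i>0$.

Draw independent $\chi_k$ with means $\pi_k$, and let $X_k=s_k\chi_k$. Each $X_k$ has mean $\omega_k$, and it is either constant or takes values in $\{0,1/K\}$. Consider any $\alpha\in[0,1]^m$ with $\alpha^T\omega\le1$. In both cases $\mathbb E\,e^{K\alpha_kX_k}\le e^{(e-1)K\alpha_k\omega_k}$. Conditioning on $\chi_i=1$ multiplies the $i$-th factor by at most $e$. Markov's inequality gives

$$
\Pr(\alpha^TX>3\mid\chi_i=1)\le e^{1+(e-1)K-3K}\le e^{1-K}=\frac1{2(\Delta+L)}. \tag{9}
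$$

We apply (9) to two kinds of vectors $\alpha$. Both satisfy $\alpha^T\omega\le1$ by the constraints of (6).

- For $\ell\in[L]$, take $\alpha_k=r_{\ell k}t_k^{p_\ell}$. Since $p_\ell\ge p$ and $s_k\le1$, we have $\sum_kr_{\ell k}(\chi_k\bar h_k)^{p_\ell}\le\alpha^TX/3$. So constraint $\ell$ of $\mathcal U$ holds when $\alpha^TX\le3$.
- For $j\in J_i$, take $\alpha_k=B_{kj}\kappa_k/d_j$ for $k\in I_j$, and $\alpha_k=0$ otherwise. The definition of $\kappa_k$ gives $\alpha_k\le1$. With $M=3$, resource $j$ is overloaded exactly when $\alpha^TX>3$.

There are at most $\Delta+L$ such vectors, so $\Pr(G_i\mid\chi_i=1)\ge1/2$. Lemma 4.2 gives

$$
Q(a)\ge\frac18\sum_i\kappa_i\omega_i\Big(\frac{t_i}\beta-a_i\Big)=\frac{R(\beta a)}{8\beta},
$$

which is (8).

Finally, take any $x\in\mathcal X$ and put $a=Ax-\hat h$. Scalability gives $\beta x\in\mathcal X$ and $A(\beta x)-\hat h\ge\beta a$. Thus

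$$
\mathrm{VAL}\le\beta c^Tx+R(\beta a)\le8\beta\big(c^Tx+Q(a)\big).
$$

Taking the infimum over $x$ completes the proof. ∎

## 5 Tightness analysis

We now show that the order $(\log n)^{1/p}$ cannot be improved. Fix a rational $p>1$. Implicit constants in this section may depend on $p$. We use only two-stage instances with $A=0$, $c=0$, $\hat h=0$, $d=\mathbf 1$ and the $\ell_p$ ball. For these, linear programming duality gives

$$
\mathrm{OPT}=\max\{\|w\|_q:\ w\ge0,\ B^Tw\le\mathbf 1\}. \tag{10}
$$

A *label cover* instance is a bipartite graph with edge set $\mathcal E$ and a map $\sigma_e:[N]\to[N]$ on each edge $e=(u,v)$. A labeling of the vertices satisfies $e$ if $\sigma_e$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that a labeling satisfies. We rely on two published results.

**Fact A** (Dinur & Steurer, 2014). *For every constant $C$, given a label cover instance of size $N$ with alphabet size at most $N$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-C}$.*

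**Fact B** (Hoza & Zuckerman, 2020). *Given $W,T\ge2$ and $\delta\in(0,1)$, one can list a set of $T$-bit strings in time $2^{O(\log(WT)\log T+\log(1/\delta))}$ with the following property. Every width-$W$ branching program that reads the bits once, in order, and accepts at least a $\delta$ fraction of all strings, accepts some string in the list.*

Let $N$ be large and let $k=\lceil\log_2N\rceil$. Let $D$ be the power of two with $k^{q-1}\le D<2k^{q-1}$. Our gadget is a small family of maps that can match any target on a set of large weight.

**Lemma 5.1.** *In time $N^{O(1)}$ one can construct a family $\mathcal F$ of maps $[N]\to[D]$ that contains the constant maps and has the following property. For every $S\subseteq[N]$, $\tau:S\to[D]$ and $z\in[1/k,1]^S$ with $\sum_bz_b^q\ge2^{q+2}$, some $f\in\mathcal F$ satisfies*

$$
\sum_{b\in S:\ f(b)=\tau(b)}z_b>1. \tag{11}
$$

*Proof.* Round each $z_b$ down to a multiple of $1/k$, which at most halves it. Then delete elements of $S$ until $\mu=\sum_bz_b^q$ lies in $[4,5]$. It suffices to prove (11) for the new data, for which $|S|\le5k^q$.

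We first consider a uniformly random $f$. Let $\mathbb P$ be the law of the indicators $\xi_b=1[f(b)=\tau(b)]$, which are independent with mean $1/D$. Let $F$ be the event $\sum_bz_b\xi_b>1$. Let $\mathbb P'$ be the product law with means $\zeta_b=z_b^{q-1}\ge1/D$.

Under $\mathbb P'$, the sum $\sum_bz_b\xi_b$ has mean $\mu$ and variance at most $\mu$. Chebyshev's inequality gives $\mathbb P'(F)\ge1-\mu/(\mu-1)^2\ge1/2$.

Since $kz_b\ge1$, we have $\ln(D\zeta_b)\le\ln2+(q-1)\ln(kz_b)\le qkz_b$. Since $\zeta_b\ge1/D$, the outcomes $\xi_b=0$ contribute nonpositive terms to the relative entropy. Therefore

$$
\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le\sum_b\zeta_b\ln(D\zeta_b)\le qk\mu\le5qk .
$$

The data processing inequality gives $\mathrm{KL}(\mathbb P'\|\mathbb P)\ge\mathbb P'(F)\ln(1/\mathbb P(F))-\ln2$. Hence $\mathbb P(F)\ge\delta$, where $\delta=\frac14e^{-10qk}$.

It remains to remove the randomness. The product of the pairwise differences of the elements of $S$ has at most $k|S|^2$ prime factors. So there is a bound $T_0=k^{O(1)}$, independent of $S$, such that reduction modulo some prime $\nu\le T_0$ is injective on $S$.

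Encode a table $\psi:\{0,\dots,T_0-1\}\to[D]$ by $T_0\log_2D$ bits, and set $f(b)=\psi(b\bmod\nu)$. A read-once branching program of width $2(k+2)$ decides (11) from these bits. It stores the partial sum, a multiple of $1/k$ capped at $1+1/k$, and one bit recording whether the current entry matches its target so far. It accepts at least a $\delta$ fraction of the tables.

Fact B lists $2^{O(\log^2k+k)}=N^{O(1)}$ tables, and every such program accepts one of them. Let $\mathcal F$ consist of the constant maps and the maps $b\mapsto\psi(b\bmod\nu)$, over all listed $\psi$ and all primes $\nu\le T_0$. ∎

**Theorem 5.2.** *For every rational $p>1$ there is $c_p>0$ such that approximating $\mathrm{OPT}$ within a factor $c_p(\ln n)^{1/p}$ is NP-hard, even for scalable two-stage instances over the $\ell_p$ ball.*

*Proof.* Take an instance from Fact A with $C=3q$, and remove isolated vertices. For large $N$, the soundness $\varepsilon=(\log N)^{-C}$ is at most $1/(2D^3k^2)$.

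*Tuples.* Fix a prime $P$ of polynomial size with $P>\max\{D,|\mathcal E|\}$. For each right vertex $v$, number its edges $0,\dots,\deg v-1$. For each $(\rho,\rho')\in\mathbb Z_P^2$, form the tuple $(e^1,\dots,e^D)$ in which $e^\ell$ has number

$$
\big((\rho+\ell\rho')\bmod P\big)\bmod\deg v .
$$

A *random tuple* is obtained by drawing $v$ proportionally to its degree and $(\rho,\rho')$ uniformly. Given $v$, its entries are pairwise independent. Each entry equals each edge at $v$ with probability between $1/(2\deg v)$ and $2/\deg v$.

*The polytope.* Introduce a variable $w_{u,\alpha}\ge0$ for each left vertex $u$ and label $\alpha$. For $e=(u,v)$, write

$$
w^e_b=\sum_{\alpha:\ \sigma_e(\alpha)=b}w_{u,\alpha}.
$$

For every tuple and every $f\in\mathcal F$, impose the packing constraint

$$
\sum_{\ell=1}^D\ \sum_{b:\ f(b)=\ell}w^{e^\ell}_b\le1. \tag{12}
$$

There are $n=N^{O(1)}$ constraints. The constant maps force $\|w_u\|_1=\|w^e\|_1\le1$ for every edge $e=(u,v)$. We study the maximum of

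$$
\Phi(w)=\frac1{|\mathcal E|}\sum_u\deg(u)\,\|w_u\|_q^q .
$$

*Completeness.* Suppose a labeling satisfies every edge, and let $w$ be its indicator on the left vertices. For every edge $e$ at $v$, the vector $w^e$ is the indicator of the label of $v$. So (12) holds with equality, and $\Phi(w)=1$.

*Soundness.* Suppose the value is at most $\varepsilon$, and let $w$ satisfy (12). Define the lists $S_e=\{b:w^e_b\ge1/k\}$, each of size at most $k$.

Consider the following random labeling. Each $u$ takes label $\alpha$ with probability at least $w_{u,\alpha}$. Each $v$ picks a uniform incident edge $e'$ and takes a uniform label from $S_{e'}$, or any label if that list is empty. Given $e'$, an edge $e$ at $v$ with $S_e\cap S_{e'}\ne\emptyset$ is satisfied with probability at least $1/k^2$. Hence, for a uniform edge $e$ and an independent uniform edge $e'$ at its right endpoint,

$$
\Pr(S_e\cap S_{e'}\ne\emptyset)\le k^2\varepsilon .
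$$

It follows that the $D$ lists of a random tuple are pairwise disjoint, except with probability at most $4\binom D2k^2\varepsilon\le1/D$.

Fix a tuple with disjoint lists. Let $S$ be their union, and for $b\in S_{e^\ell}$ put $\tau(b)=\ell$ and $z_b=w_b^{e^\ell}$. By (12), no $f\in\mathcal F$ satisfies (11). Lemma 5.1 then gives $\sum_bz_b^q<2^{q+2}$. The entries outside the lists are below $1/k$, so their $q$-th powers sum to at most $Dk^{1-q}\le2$. Thus

$$
\sum_\ell\|w^{e^\ell}\|_q^q\le2^{q+2}+2 .
$$

For any other tuple this sum is at most $D$. Merging nonnegative coordinates does not decrease the $\ell_q$ norm, so $\|w^e\|_q\ge\|w_u\|_q$. Averaging over a random tuple gives

$$
\frac D2\,\Phi(w)\le\mathbb E\sum_\ell\|w^{e^\ell}\|_q^q\le2^{q+2}+3\le2^{q+3}.
$$

*The gap.* Substitute $w'_u=\lceil\deg(u)^{1/q}\rceil\,w_u$. The constraints (12) become $B^Tw'\le\mathbf 1$ for a nonnegative rational matrix $B$ with no zero row. The norm $\|w'\|_q$ lies between $(|\mathcal E|\Phi(w))^{1/q}$ and twice that number.

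By (10), value $1$ gives $\mathrm{OPT}\ge|\mathcal E|^{1/q}$. Value at most $\varepsilon$ gives

$$
\mathrm{OPT}\le2\big(2^{q+4}|\mathcal E|/D\big)^{1/q}\le64\,k^{-1/p}\,|\mathcal E|^{1/q}.
$$

Since $\ln n=O(k)$, the theorem follows. ∎

By (10), Theorems 4.1 and 5.2 also determine the approximability of the maximum $\ell_q$ norm over a packing polytope with $n$ constraints. The threshold is $\Theta((\log n)^{1-1/q})$.

## 6 Conclusion

Unless P = NP, the best polynomial-time approximation ratio for scalable adjustable robust covering over an $\ell_p$ ball is $\Theta((\log n)^{1/p})$. A single ReLU layer attains it for any number of stages, when its biases minimize the SDP-CROWN offset.

The improvement over $m^{1/4}$ is asymptotic. We have not optimized the constants or tested the policy numerically. The proofs require a nonnegative recourse matrix and one constraint per uncertain demand, so they do not improve the known bounds outside that model.

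## A Some extensions of ReLU policies

### A.1 Correlated ellipsoids and budgets

Let $\Sigma$ be positive semidefinite with nonnegative entries and $\Sigma_{ii}\le1$. Consider the down-closed set

$$
\mathcal U=\{h\in[0,1]^m:\ h^T\Sigma h\le1\}. \tag{13}
$$

The choice $\Sigma=\mathbf 1\mathbf 1^T/\Gamma^2$ gives the budget set with budget $\Gamma\ge1$.

Here we use the slope of the SDP-CROWN bound as well as its offset. The offset is computed on the weighted ball $\sum_i\Sigma_{ii}h_i^2\le1$, which contains $\mathcal U$. The linear part is maximized over $\mathcal U$ itself. For $g\in\mathbb R^m_+$ and $\lambda\ge0$, define

$$
\phi_i(g,\lambda)=\max_{0\le t\le1}\big((\kappa_i-g_i)t-\lambda\Sigma_{ii}t^2\big),
$$

$$
H(\theta,g,\lambda)=\max_{v\in\mathcal U}g^Tv+\lambda+\sum_i\mathrm{ReLU}\big(\phi_i(g,\lambda)-\kappa_i\theta_i\big).
$$

The argument for (3), with $g_ih_i$ also subtracted in each coordinate, gives $\kappa^T\mathrm{ReLU}(h-\theta)\le H(\theta,g,\lambda)$ on $\mathcal U$. This $H$ is again jointly convex. Define $\mathrm{VAL}$ and $R$ as before with this $H$, minimizing also over $g\ge0$.

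**Theorem A.1.** *Let $\mathcal U$ be as in (13), and let the sets $I_j$ be arbitrary. Let $M\ge4$ be the least integer with $(e/(M-1))^{M-1}\le1/(4\Delta)$, so that $M=O(\log n/\log\log n)$. Then every instance, scalable or not, satisfies*

$$
\mathrm{OPT}\le\mathrm{VAL}\le128(M+1)\cdot\mathrm{OPT}.
$$

*Proof.* The first inequality follows as in Theorem 4.1. For the second, it suffices to show $R(a)\le128(M+1)Q(a)$ for every $a$.

By Appendix B, $R(a)$ is the maximum of $\sum_i\kappa_i\omega_i(t_i-a_i)$ over $\omega,t\in[0,1]^m$ subject to

$$
B^T(\kappa\odot\omega)\le d,\qquad\sum_i\Sigma_{ii}\omega_it_i^2\le1,\qquad\omega\odot t\in\mathcal U. \tag{14}
$$

Take a maximizer with $\omega_i=0$ unless $t_i>a_i$. Call $i$ *large* if $\Sigma_{ii}t_i^2>1/4$, and *small* otherwise. One of the two classes carries at least half of the objective. Set $\omega$ to zero on the other class, which preserves (14).

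We apply Lemma 4.2 with $\pi=\omega/32$, $\bar h=t$ and $\bar w=\kappa$. Condition on $\chi_i=1$.

Suppose the large class was kept. Then $\sum_k\omega_k\le4$. With probability at least $7/8$ no other demand is sampled, and the scenario $t_ie_i$ lies in $\mathcal U$.

Suppose the small class was kept. Let $h'$ be $\chi\odot t$ with coordinate $i$ set to zero. Independence, the nonnegativity of the entries of $\Sigma$, and (14) give

$$
\mathbb E[h'^T\Sigma h']\le\frac1{32^2}+\frac1{32}\le\frac1{16}.
$$

So $h'^T\Sigma h'\le1/4$ with probability at least $3/4$. In that case $h'+t_ie_i\in\mathcal U$, by the triangle inequality for the seminorm defined by $\Sigma$.

Now let $j\in J_i$. The terms $B_{kj}\kappa_k\chi_k/d_j$ for $k\in I_j\setminus\{i\}$ are independent, lie in $[0,1]$, and have total mean at most $1$. The term for $i$ is at most $1$. By the Chernoff bound, $j$ is overloaded with probability at most $(e/(M-1))^{M-1}\le1/(4\Delta)$.

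Hence $\Pr(G_i\mid\chi_i=1)\ge1/2$, and Lemma 4.2 gives $Q(a)\ge\frac1{2(M+1)}\cdot\frac{R(a)}{64}$. ∎

Since (13) includes budgets, this order matches the hardness bound of Feige et al. (2007).

For an integer budget the policy can also be made affine. Replace each ReLU in (4) by its chord over $[0,1]$. The chord lies above the ReLU, so the policy stays feasible. Its cost is unchanged at the vertices of $\mathcal U$, which are 0–1 vectors. For these sets, the guarantee of El Housni & Goyal (2021) for affine policies therefore holds with any number of stages.

### A.2 Arbitrary ellipsoids

Some restriction on the ellipsoid is necessary.

**Proposition A.2.** *For two-stage instances with $\mathcal U=\{Z\xi:\|\xi\|_2\le1\}$ and $Z$ part of the input, approximating $\mathrm{OPT}$ within any fixed power of $\log(mn)$ is NP-hard.*

*Proof.* We encode the collision value of Dinur & Steurer (2014). Given a label cover instance, create a demand for each pair $(u,\alpha)$. For each $u$, create one resource of unit cost that covers all of its demands. With $w^e_b$ as in Section 5, define $Z$ by

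$$
(Z^Tw)_{v,b}=\frac1{\lceil\sqrt{\deg v}\,\rceil}\sum_{e\ni v}w^e_b .
$$

Take $A=0$, $c=0$ and $\hat h=0$. By duality, $\mathrm{OPT}$ is the maximum of $\|Z^Tw\|_2$ over $w\ge0$ with $\|w_u\|_1\le1$ for all $u$. The square of this norm lies between $\Psi(w)/4$ and $\Psi(w)$, where

$$
\Psi(w)=\sum_{v,b}\frac1{\deg v}\Big(\sum_{e\ni v}w_b^e\Big)^2 .
$$

A satisfying labeling gives $\Psi(w)=|\mathcal E|$. Conversely, label each $u$ at random according to $w_u$, and each $v$ according to the average of $w^e$ over its edges, assigning any remaining probability arbitrarily. This satisfies at least $\Psi(w)$ edges in expectation. So value at most $\varepsilon$ forces $\Psi(w)\le\varepsilon|\mathcal E|$, and Fact A gives the claim. ∎

## B Derivation of the dual problems (6) and (14)

Substitute $u_i=\omega_it_i$ in (6). The domain becomes the compact convex set $0\le u\le\omega\le\mathbf 1$, and the objective $\sum_i\kappa_i(u_i-a_i\omega_i)$ is linear. Each term $\omega_it_i^{p_\ell}=u_i^{p_\ell}/\omega_i^{p_\ell-1}$ is a perspective function. With value $0$ at $\omega_i=0$, it is convex and continuous on the domain.

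Thus (6) is a convex program whose maximum is attained. The point $u=\omega=0$ satisfies both families of constraints strictly, since $d>0$. Strong duality holds by Slater's theorem.

Attach multipliers $y^0\ge0$ and $\lambda\ge0$ to the two families, and write $\theta=a+By^0$. The Lagrangian is

$$
d^Ty^0+\mathbf 1^T\lambda+\sum_i\omega_i\Big(\kappa_it_i-\sum_\ell\lambda_\ell r_{\ell i}t_i^{p_\ell}-\kappa_i\theta_i\Big).
$$

Maximizing over $t_i\in[0,1]$ turns the bracket into $\phi_i(\lambda)-\kappa_i\theta_i$. Maximizing over $\omega_i\in[0,1]$ then takes its positive part. The dual function is therefore $d^Ty^0+H(a+By^0,\lambda)$, and its infimum is $R(a)$. This proves (6).

For (14), the set $\mathcal U$ is down-closed, so the condition $u\in\mathcal U$ can be written as $u\le v$ for a new variable $v\in\mathcal U$. The point $u=\omega=0$, $v=\mathbf 1/(2m)$ satisfies all the dualized constraints strictly. A multiplier $g\ge0$ for $u\le v$ adds $g^Tv-\sum_ig_i\omega_it_i$ to the Lagrangian. Maximizing over $v$, $t$ and $\omega$ as above gives the dual function $d^Ty^0+H(a+By^0,g,\lambda)$, as required.
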